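\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\OVB}{\mathrm{OVB}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Cancelling Omitted Variable Bias by Fine-Tuning Twice}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A wage gap or a treatment effect can be adjusted for a complicated covariate through a representation from a fine-tuned foundation model. Vafa, Athey and Blei proved that the resulting estimate is $\sqrt n$-consistent when, among other conditions, the omitted variable bias of the representation is $o(n^{-1/2})$. Sampling noise in fine-tuning can violate this condition once $\sqrt n$ parameters are trained. We replace it with a condition on the errors that two fine-tuning runs share. Our estimator alternates regressions between two representations, and its limit theorem reduces to the earlier one when they coincide. Suppose each representation has error $\sigma$, and so bias of order $\sigma^2$, and the errors have correlation $\rho$. For misclassification and for additive noise, $K$ rounds leave a bias of order $\sigma^{2K}+\rho\sigma^2$. For discrete representations we prove that $n^{-1/2}+\rho\sigma^2$ is the minimax rate. We then study a Gaussian index model with $p$ features and unknown link functions. There, no procedure can meet the earlier assumptions when $p\ge\sqrt n$, our estimator is efficient up to $p=o(n)$, and no estimator is uniformly efficient when $p$ is proportional to $n$.
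\end{abstract}

Foundation models let a researcher compare workers with similar careers without deciding in advance which features of a career matter. The model compresses each history into a short vector, and wages are compared at equal values of that vector. Whatever the compression loses acts as an omitted variable.

Vafa, Athey and Blei (2025) gave conditions under which this approach yields $\sqrt n$-consistent, asymptotically normal estimates of the unexplained wage gap. Their central condition is that the omitted variable bias of the fine-tuned representation is $o_P(n^{-1/2})$. Recent theory keeps this condition. When it fails, Aradillas Fern\'andez et al.\ (2026) report a representation-specific target or a sensitivity interval.

The condition is demanding even for a well-specified model. A representation fitted to a finite sample is noisy, and adjusting for a noisy covariate removes only part of the confounding. With $p$ trained parameters the remainder is typically of order $p/n$, so the condition asks that $p=o(\sqrt n)$. For a survey with $90{,}000$ observations, $\sqrt n$ is $300$.

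In this paper, we show that bias of this kind can be cancelled. We fine-tune twice and use each representation to measure what the other loses, much as a repeated measurement corrects for measurement error. The fine-tuning algorithm is left unchanged, and every later step is a regression on one representation at a time.

Theorem~\ref{thm:main} extends the theorem of Vafa et al.\ to this estimator, with a new quantity in place of the omitted variable bias. Theorem~\ref{thm:bias} bounds that quantity by the errors the two runs share and an attenuation term that is reduced by iterating. Theorem~\ref{thm:minimax} shows that the dependence on shared errors is optimal. Theorem~\ref{thm:index} verifies all the assumptions in a model where the earlier ones cannot be met by any procedure. Since the unexplained gap has the same form as the average treatment effect on the treated, the results apply to that effect too.

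\section{Explaining Wage Gaps with Two Representations}

Each individual has a history $X$, a group label $A\in\{0,1\}$ and a log-wage $Y$, drawn i.i.d.\ from $P$. Write
\[
\pi=P(A=1),\quad \mu(x)=\E[Y\mid X=x,A=0],\quad e(x)=P(A=1\mid X=x),\quad \alpha=\frac{e}{1-e}.
\]
The target is the \textbf{unexplained wage gap}
\[
\psi=\E[Y-\mu(X)\mid A=1].
\]
For functions of history, let $\ip fg=\E[(1-A)f(X)g(X)]$, with norm $\|\cdot\|$. We assume $e(X)<1$, so that $\E[Af(X)]=\ip\alpha f$. The law $P$ may vary with $n$, provided $\pi$ stays away from $0$ and $1$ and $\E Y^2$ and $\|\alpha\|$ stay bounded. We write $\Pn$ for the average over $n$ evaluation observations. Norms and expectations of fitted functions are conditional on the training data.

\subsection*{A single representation must be nearly unbiased}

For a representation $\lambda$, let $\Pi_\lambda f=\E[f(X)\mid\lambda(X),A=0]$. This is the orthogonal projection onto functions of $\lambda(X)$. The function $\Pi_\lambda\alpha$ is the odds of $A=1$ given $\lambda(X)$. The gap unexplained by $\lambda$ is $\psi_\lambda=\E[Y-\Pi_\lambda\mu\mid A=1]$, and its omitted variable bias is
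\[
\OVB(\lambda)=\psi_\lambda-\psi=\pi^{-1}\ip{\alpha}{(I-\Pi_\lambda)\mu}
\]
(Chernozhukov et al., 2022a; Vafa et al., 2025). The augmented inverse probability weighted (AIPW) score and influence function are
\[
S_\lambda=\{A-(1-A)\Pi_\lambda\alpha\}(Y-\Pi_\lambda\mu),\qquad \varphi_\lambda=(S_\lambda-A\psi_\lambda)/\pi .
\]
Theorem 1 of Vafa et al.\ concerns a learned representation $\lambda_n$ and makes four assumptions:
\begin{enumerate}
\item[V1.] $\OVB(\lambda_n)=o_P(n^{-1/2})$.
\item[V2.] The $L^2$ errors of the wage and propensity models, as regressions on $\lambda_n(X)$, have product $o_P(n^{-1/2})$.
\item[V3.] $\Pn(\varphi_{\lambda_n}-\varphi_{\lambda^*})=o_P(n^{-1/2})$ for a fixed $\lambda^*$ with $\Var(\varphi_{\lambda^*})<\infty$.
\item[V4.] Training uses separate data, both models are consistent, true and fitted propensities satisfy strict overlap, and wage residuals are bounded.
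\end{enumerate}
It concludes that the AIPW estimator, centered at $\psi$ and scaled by $\sqrt n$, converges to $\N(0,\Var(\varphi_{\lambda^*}))$. Our aim is to relax V1.

\subsection*{A second representation can correct the first}

Let $\lambda_1,\lambda_2$ be two representations, for example from fine-tuning on disjoint samples. Let $\Pi_1,\Pi_2$ be their projections, with ranges $H_1,H_2$.

Consider regressing wages on $\lambda_1$, regressing the fitted values on $\lambda_2$, subtracting the result from wages, and repeating. After $K$ rounds the unexplained part of $\mu$ is $(I-\Pi_2\Pi_1)^K\mu$. We define the \textbf{$K$-round omitted variable bias} as
\[
\OVB_K=\pi^{-1}\ip{\alpha}{(I-\Pi_2\Pi_1)^K\mu}.
\]
To protect against errors in these regressions, we run the same recursion backward for the odds. The resulting \emph{heads} are, for $t=1,\dots,K$,
\begin{equation}\label{eq:heads}
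\begin{aligned}
\text{wage heads:}&& u_t&=\Pi_1(\mu-h_{t-1}), & f_t&=\Pi_2u_t, & h_t&=\textstyle\sum_{j\le t}f_j,\\
\text{odds heads:}&& v_t&=\Pi_2(\alpha-q_t), & g_t&=\Pi_1v_t, & q_t&=\textstyle\sum_{j>t}g_j,
\end{aligned}
\end{equation}
with $h_0=q_K=0$. Given the heads that precede them, $u_t$, $f_t$ and $g_t$ are regressions of observed quantities within group $0$. The head $v_t$ minimizes $\E[(1-A)(v+q_t)^2-2Av]$ over $v\in H_2$.

Let $\hat u_t,\hat g_t\in H_1$ and $\hat f_t,\hat v_t\in H_2$ be any estimates, with partial sums $\hat h_t,\hat q_t$. The estimator is $\hat\psi=\Pn\hat S/\Pn A$, where
\begin{equation}\label{eq:score}
\hat S=A(Y-\hat h_K)-(1-A)\sum_{t=1}^K\Big\{\hat g_t\,(Y-\hat h_{t-1}-\hat u_t)+\hat v_t\,(\hat u_t-\hat f_t)\Big\}.
\end{equation}
We measure each head against the regression it was asked to fit:
\begin{align*}
\Delta_\mu&=\sum_{t=1}^K\Big\{\|\hat u_t-\Pi_1(\mu-\hat h_{t-1})\|+\|\hat f_t-\Pi_2\hat u_t\|\Big\},\\
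\Delta_\alpha&=\sum_{t=1}^K\Big\{\|\hat v_t-\Pi_2(\alpha-\hat q_t)\|+\|\hat g_t-\Pi_1\hat v_t\|\Big\}.
\end{align*}

\begin{theorem}\label{thm:main}
Let the representations, the heads and the number of rounds $K\ge1$ depend on $n$. Assume the following:
\begin{enumerate}
\item The $K$-round bias is negligible: $\OVB_K=o_P(n^{-1/2})$.
\item The heads satisfy a product rate: $\Delta_\mu\Delta_\alpha=o_P(n^{-1/2})$.
\item The representations and heads are independent of the evaluation sample.
\end{enumerate}
Then:
\begin{enumerate}
\item[(a)] If $\E(\hat S-S_\lambda)^2=o_P(1)$ and $\E S_\lambda^2=O_P(1)$ for some representation $\lambda$, which may depend on the training data, then
\begin{equation}\label{eq:linear}
\hat\psi-\psi=\Pn\varphi_\lambda+o_P(n^{-1/2}).
\end{equation}
If also $P$ is fixed and $\lambda$ satisfies V3, then $\sqrt n(\hat\psi-\psi)\to\N(0,\Var(\varphi_{\lambda^*}))$.
\item[(b)] If $\E|\hat S|^3$ and $1/\Var(\hat S-A\psi)$ are $O_P(1)$, then, whether or not the representations converge,
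\[
\sqrt{n/\hat V}\,(\hat\psi-\psi)\to\N(0,1),\qquad \hat V=\Pn(\hat S-A\hat\psi)^2/(\Pn A)^2 .
\]
\end{enumerate}
\end{theorem}

This contains the theorem of Vafa et al. Take $\lambda_1=\lambda_2=\lambda_n$ and $K=1$, let $\hat u_1=\hat f_1$ be their wage model, and let $\hat v_1=\hat g_1$ be their fitted odds. Then $\hat\psi$ is their estimator, $\OVB_1=\OVB(\lambda_n)$, and V1--V4 imply the hypotheses of part (a).

The second assumption keeps the main advantage of V2. Each error concerns a regression on a single representation, and no head error is multiplied by the information that a representation omits. The cost is that there are $4K$ regressions instead of two.

The extra rounds need not increase the variance. Suppose $K$ is fixed, $Y$, $\alpha$ and the fitted heads are bounded, and $\Delta_\mu+\Delta_\alpha=o_P(1)$. Then the condition in (a) holds whenever $\|\Pi_k\mu-\Pi_\lambda\mu\|$ and $\|\Pi_k\alpha-\Pi_\lambda\alpha\|$ are $o_P(1)$ for $k=1,2$. For a nonrandom $\lambda$, rotating the roles of the folds and averaging gives \eqref{eq:linear} on the whole sample. Appendices~\ref{app:bias} and~\ref{app:main} contain the proofs.

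\subsection*{The remaining bias depends on shared errors}

We now compare the first assumption with V1. Write
\[
\ell(f)=\|(I-\Pi_1)f\|+\|(I-\Pi_2)f\|
\]
for the amount of $f$ that the representations lose. The Cauchy--Schwarz inequality gives $\pi|\OVB(\lambda_k)|\le\ell(\mu)\ell(\alpha)$. For arbitrary representations and $K\ge2$, we likewise have
\begin{equation}\label{eq:safe}
\pi|\OVB_K|\le(K-1)\,\ell(\mu)\,\ell(\alpha).
\end{equation}
A fixed number of rounds therefore preserves the order of this bound. The next theorem shows when it does much better.

Let $\lambda^*$ be any representation, thought of as what the runs have in common. The analyst does not need to know it. Write $\Pi_*$ for its projection and $f^\perp=f-\Pi_*f$. The \textbf{error correlation} is the smallest $\rho\in[0,1]$ such that
\[
|\ip{f^\perp}{g^\perp}|\le\rho\,\|f^\perp\|\,\|g^\perp\|
\quad\text{for all }(f,g)\text{ in }H_1\times H_2,\ \ H_1\times\{\mu\}\ \text{ and }\ \{\alpha\}\times H_2 .
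\]
If $\mu$ and $\alpha$ are functions of $\lambda^*$, only the first set of pairs matters.

The operator $T_k=\Pi_*\Pi_k\Pi_*$ describes how a function of $\lambda^*$ is attenuated when it is seen through $\lambda_k$. Define
\begin{align*}
\mu^{(t)}&=(I-T_2T_1)^t\,\Pi_*\mu, & a_K&=\|\mu^\perp\|+\textstyle\sum_{t=0}^{K-1}\ell(\mu^{(t)}),\\
\alpha^{(t)}&=(I-T_1T_2)^t\,\Pi_*\alpha, & b_K&=\|\alpha^\perp\|+\textstyle\sum_{t=0}^{K-1}\ell(\alpha^{(t)}).
\end{align*}

\begin{theorem}\label{thm:bias}
For all representations $\lambda_1,\lambda_2,\lambda^*$ and all $K\ge1$,
\[
\Big|\pi\,\OVB_K-\pi\,\OVB(\lambda^*)-\ip{\alpha}{\mu^{(K)}}\Big|\le\big\{2\rho+(K+1)^2\rho^2\big\}\,a_Kb_K .
\]
Moreover, $a_K\le K^2a_1$ and $b_K\le K^2b_1$.
\end{theorem}

The bias thus has three parts. The first, $\OVB(\lambda^*)$, comes from what the common representation omits. The second is attenuation, which now enters through a $K$th power. The third is the usual product of two losses, multiplied by the error correlation. For noisy embeddings the bound takes a simple form.

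\begin{corollary}\label{cor:noise}
Let $\mu$ and $\alpha$ be functions of $U=\lambda^*(X)\in\R^D$. Within group $0$, suppose $\lambda_k(X)=U+\sigma\xi_k$, where each $\xi_k$ is independent of $U$ and $\E\exp|\xi_k|\le2$. Suppose also that:
\begin{enumerate}
\item the log-density of $U$ in group $0$ has continuous derivatives of orders $1,\dots,2K$ with norm at most $L$;
\item $\mu$ has continuous derivatives of orders $0,\dots,2K$ with norm at most $L$;
\item $\alpha$ is bounded by $L$ and is $L$-Lipschitz.
\end{enumerate}
Then, for $\sigma\le1/(2L)$ and a constant $C=C(K,D,L)$,
\[
\pi|\OVB_K|\le C\,(\sigma^{2K}+\rho\sigma^2).
\]
\end{corollary}

The two noise distributions may be unknown and different. A single embedding generally has bias of order $\sigma^2$, so V1 requires $\sigma=o(n^{-1/4})$. The first assumption of Theorem~\ref{thm:main} requires only $\sigma=o(n^{-1/(4K)})$ and $\rho\sigma^2=o(n^{-1/2})$.

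Independent runs have small $\rho$ when their errors are spread over many directions. To see this, fix $\lambda^*$ and suppose each $\lambda_k$ takes at most $d$ values. Let $R_k$ project onto $\{f^\perp:f\in H_k\}$. Suppose that for every fixed $f$ of norm one, $\|R_kf\|^2$ has mean at most $\tau$ over training runs. Apply this bound to an orthonormal basis of the range of $R_2$, and then to $\mu^\perp$ and $\alpha^\perp$. It follows that $\rho^2$ has mean at most $(d+2)\tau$. In Section~\ref{sec:index}, a symmetry of the algorithm gives $\rho=O_P(p^{-1/2})$.

\subsection*{Shared errors cannot be removed}

Suppose the representations sort workers into types. Fix $c_0\in(0,1/3]$. For $\sigma\in[0,1/2]$ and $\rho\in[0,1]$, let $\mathcal P(\sigma,\rho)$ be the set of triples $(P,\lambda_1,\lambda_2)$ such that:
\begin{enumerate}
\item $|Y|\le1$, $c_0\le e\le1-c_0$, and $\lambda_1,\lambda_2$ are discrete, with each value having probability at least $c_0$ in group $0$;
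\item for some $\lambda^*$, both $\mu$ and $\alpha$ are functions of $\lambda^*$, the error correlation is at most $\rho$, and $\|(I-\Pi_k)f\|\le\sigma\|f\|$ for $k=1,2$ and every function $f$ of $\lambda^*$.
\end{enumerate}
Here $\sigma^2$ plays the role of a misclassification rate.

\begin{theorem}\label{thm:minimax}
Let $r_n=n^{-1/2}+\rho\sigma^2$, where $\sigma$ and $\rho$ may depend on $n$.
\begin{enumerate}
\item[(a)] Take $K=1+\lceil\log_2(1/\max\{\rho,1/n\})\rceil$. Fit the heads by least squares on half of the sample and evaluate on the other half. Then $\hat\psi-\psi=O_P(r_n)$ uniformly over $\mathcal P(\sigma,\rho)$.
\item[(b)] There is an absolute constant $c>0$ such that every estimator $\tilde\psi$, even one that uses the full histories, satisfies
\[
\sup_{\mathcal P(\sigma,\rho)}P\big(|\tilde\psi-\psi|\ge c\,r_n\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

In this class, $\sqrt n$-consistent estimation is therefore possible if and only if $\rho\sigma^2=O(n^{-1/2})$. The scale in V1 corresponds to $\rho=1$, which places no restriction on how the runs are related. Concatenating the representations does not give the same gain. Appendix~\ref{app:minimax} exhibits a member of $\mathcal P(\sigma,0)$ for which every representation computed from $(\lambda_1,\lambda_2)$ has bias at least $\sigma^2/16$.

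\subsection*{Relationship to earlier methods}

Adjustment for learned representations has also been studied by van der Laan et al.\ (2023), Christgau et al.\ (2024), Schulte et al.\ (2025) and Aradillas Fern\'andez et al.\ (2026). Their $\sqrt n$ results for the full-information target require a representation or working model whose bias is negligible. The last of these papers already relaxes V3, and the studentization in Theorem~\ref{thm:main}(b) is standard. Our contribution concerns V1.

Other work improves on the product bound of double machine learning (Chernozhukov et al., 2018). Higher-order corrections remove bias inside a working space and leave the product of the errors outside it (Robins et al., 2008; Chernozhukov and Shi, 2026). The black-box bounds of Gu et al.\ (2026) and Gu (2026) contain the squared stochastic error of a learner, which is of order $p/n$ for $p$ free parameters. Fitting the two nuisance functions on separate samples is the double cross-fitting of Newey and Robins (2018). It removes the correlation between their errors but leaves attenuation. Indeed, suppose $\rho=0$ and $\mu,\alpha$ are functions of $\lambda^*$. AIPW with $\Pi_1\alpha$ and $\Pi_2\mu$ then has bias $\pi^{-1}\ip{(I-T_1)\alpha}{(I-T_2)\mu}$, which is generally of order $\sigma^4$.

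The closest idea is the use of two proxies for an unobserved confounder (Kuroki and Pearl, 2014; Miao et al., 2018; Cui et al., 2024). The independence conditions in that literature correspond to $\rho=0$. Yang et al.\ (2022) and Burtch et al.\ (2023) use members of an ensemble as instruments for one another, and J.~Chen et al.\ (2024) obtain two proxies from separate texts. Two fine-tuned representations are computed from the same history, so they are generally not exact proxies and may even coincide. Theorems~\ref{thm:main} and~\ref{thm:bias} cover every $\rho\in[0,1]$, and they assume neither completeness nor the existence of bridge functions.

Our tools also have precedents. The wage recursion is the iteration of Landweber (1951), familiar in nonparametric instrumental regression (Carrasco et al., 2007). Bennett et al.\ (2023) study inference for such problems with iterated regularization. The score \eqref{eq:score} follows the construction of orthogonal scores for nested regressions (Bang and Robins, 2005; Chernozhukov et al., 2022b). The lower bounds use standard testing arguments (Tsybakov, 2009) and hidden perturbations like those of Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024). For generalized linear models with Gaussian designs, X.~Chen et al.\ (2024) obtain $\sqrt n$ rates in high dimensions by a method of moments. The next section also has a Gaussian design, but allows several indices, unknown links and a black-box learner.

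\section{Application: Fine-Tuning a Linear Layer}\label{sec:index}

Let $X\in\R^p$ be a vector of pretrained features, distributed as $\N(0,I_p)$ in group $0$. Suppose the law of $(A,Y)$ given $X$ depends only on $\lambda^*(X)=\Theta^\top X$, where $\Theta\in\R^{p\times D}$ is unknown and has orthonormal columns. As functions on $\R^D$, $\mu$ and $\alpha$ are unknown, and their partial derivatives of each order $j\ge0$ are bounded by $L^{j+1}$. Finally, $|Y|\le L$. The constants $D$ and $L$ are fixed. In this model $\varphi_{\lambda^*}$ is the nonparametric efficient influence function (Hahn, 1998), and we call an estimator \emph{efficient} if it satisfies \eqref{eq:linear} with $\lambda=\lambda^*$.

We run a fine-tuning algorithm on two independent samples from $P$. It returns $\Theta_1,\Theta_2\in\R^{p\times D}$ with orthonormal columns. Set
\[
\lambda_k(X)=\Theta_k^\top X,\qquad \sigma=\max_{k=1,2}\|(I-\Theta\Theta^\top)\Theta_k\|_{\rm op}.
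\]
We require the algorithm to be \emph{equivariant}: rotating all input features rotates the span of its output, in distribution. Any algorithm becomes equivariant if one applies a uniformly random rotation before running it and undoes the rotation afterward.

The lower bounds use the following distributions. Let $\gamma$ be a law for $X$, and let $f$ satisfy $\E_\gamma f=0$ and $|f|\le3/4$. Define $P_f$ by the density
\begin{equation}\label{eq:Pf}
1+f(X)W,\qquad W=A+(1-A)Y,
\end{equation}
relative to the law under which $X\sim\gamma$, $A$ is a fair coin and $Y$ is a fair sign, independently. Under $P_f$, group $0$ has covariate law $\gamma$, and $\pi=1/2$, $\mu=f$, $\alpha=1+f$ and $\psi=-\E_\gamma f^2$. Let $\mathcal S$ consist of the laws $P_f$ with
\[
\gamma=\N(0,I_p),\qquad f(x)=a\sin(\vartheta^\top x),\qquad a\in[1/2,3/4],\quad |\vartheta|\in[1,2].
\]
This is a submodel with $D=1$ and $L=2$.

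\begin{theorem}\label{thm:index}
Fix $c\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose $n^c\le p\le n$ and $\sigma^2=o_P(\sqrt{p/n})$. Let $J=\lceil\log n/\sqrt{\log\log n}\,\rceil$ and $K=\lceil4^J\log n\rceil$. On a third sample of size proportional to $n$, fit each head by least squares over polynomials of degree at most $J$ in its representation. Then $\hat\psi$ is efficient.
\item[(b)] On $\mathcal S$, the algorithm that returns the direction of $\sum_iA_iX_i$ has $\sigma^2=O_P(p/n)$ with samples of size proportional to $n$. Hence $\hat\psi$ is efficient along every sequence in $\mathcal S$ when $n^c\le p=o(n)$.
\item[(c)] If $p\ge\sqrt n$, no procedure using $O(n)$ observations produces a representation and models that satisfy V1, V2 and strict overlap along every sequence in $\mathcal S$.
\item[(d)] If $p\ge cn$, no estimator using $O(n)$ observations is efficient along every sequence in $\mathcal S$.
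\end{enumerate}
\end{theorem}

Part (a) raises the tolerable squared error of the representation from $o(n^{-1/2})$ to $o(\sqrt{p/n})$. When $p$ is close to $n$, the bias of each representation may vanish arbitrarily slowly. Part (c) covers all architectures and fine-tuning objectives. It also covers $\lambda(X)=X$, and hence the usual product-rate condition of double machine learning.

\section{Discussion}

A fine-tuned representation does not need negligible omitted variable bias to support $\sqrt n$ inference. Two representations, each too biased to use alone, can yield the same limit distribution as the representation that they both approximate. This suggests fine-tuning on disjoint folds and keeping the resulting representations separate.

The method has limits. It cannot recover information that both runs discard, such as information lost in pretraining. The error correlation is not identified from the data in general, so it must be justified by how the runs were produced. Our complete verification for continuous representations assumes Gaussian features. Finally, the results are theoretical, and the choice of $K$ on survey data remains to be studied.

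\section*{References}
{\small
Aradillas Fern\'andez, A., Chernozhukov, V., Cinelli, C., Klaassen, S., Newey, W., Spindler, M., Teichert-Kluge, J. and Vijaykumar, S. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv preprint.

Bang, H. and Robins, J. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv preprint.

Burtch, G., McFowland, E., Yang, M. and Adomavicius, G. (2023). EnsembleIV: Creating instrumental variables from ensemble learners for robust statistical inference. arXiv preprint.

Carrasco, M., Florens, J.-P. and Renault, E. (2007). Linear inverse problems in structural econometrics. \emph{Handbook of Econometrics} 6B.

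Chen, J., Bhattacharya, R. and Keith, K. (2024). Proximal causal inference with text data. \emph{NeurIPS}.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv preprint.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2022a). Long story short: Omitted variable bias in causal machine learning. NBER working paper.

Chernozhukov, V., Newey, W., Singh, R. and Syrgkanis, V. (2022b). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv preprint.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

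Christgau, A., Lundborg, A. and Hansen, N. (2024). Efficient adjustment for complex covariates: Gaining efficiency with DOPE. arXiv:2402.12980.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association} 119.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint.

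Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika} 101.

Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. \emph{American Journal of Mathematics} 73.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv preprint.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Schulte, R., R\"ugamer, D. and Nagler, T. (2025). Adjustment for confounding using pre-trained representations. arXiv:2506.14329.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

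Vafa, K., Athey, S. and Blei, D. (2025). Estimating wage disparities using foundation models. \emph{Proceedings of the National Academy of Sciences} 122, e2427298122. arXiv:2409.09894.

van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.

Yang, M., McFowland, E., Burtch, G. and Adomavicius, G. (2022). Achieving reliable causal inference with data-mined variables: A random forest approach to the measurement error problem. \emph{INFORMS Journal on Data Science} 1.
\par}

\appendix

\section{Bias Derivation}\label{app:bias}

For arbitrary heads, put
\[
\varepsilon_t=\hat u_t-\Pi_1(\mu-\hat h_{t-1}),\qquad \varepsilon_t'=\hat f_t-\Pi_2\hat u_t .
\]
Since $\E[AY]=\pi\psi+\ip\alpha\mu$, taking expectations in \eqref{eq:score} gives
\begin{align}
\E\hat S-\pi\psi
&=\ip{\alpha}{\mu-\hat h_K}-\sum_t\big\{\ip{\hat g_t}{\mu-\hat h_{t-1}-\hat u_t}+\ip{\hat v_t}{\hat u_t-\hat f_t}\big\}\label{eq:B1}\\
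&=\ip{\alpha}{\mu-\hat h_K}+\sum_t\big\{\ip{\hat g_t}{\varepsilon_t}+\ip{\hat v_t}{\varepsilon'_t}\big\}.\label{eq:B2}
\end{align}
The second line uses $\hat g_t\in H_1$ and $\hat v_t\in H_2$.

\begin{lemma}\label{lem:bias}
Each wage head $\hat u_t,\hat f_t$ is within $\Delta_\mu$ of its counterpart in \eqref{eq:heads}, and each odds head $\hat v_t,\hat g_t$ is within $\Delta_\alpha$ of its counterpart. Moreover,
\[
|\E\hat S-\pi\psi-\pi\,\OVB_K|\le\Delta_\mu\Delta_\alpha .
\]
\end{lemma}

\begin{proof}
Let $d_t=\hat h_t-h_t\in H_2$. Subtracting \eqref{eq:heads} gives
\begin{gather*}
\hat u_t-u_t=\varepsilon_t-\Pi_1d_{t-1},\qquad \hat f_t-f_t=\Pi_2(\hat u_t-u_t)+\varepsilon'_t,\\
d_t=(I-\Pi_2\Pi_1\Pi_2)d_{t-1}+\Pi_2\varepsilon_t+\varepsilon'_t .
\end{gather*}
The operator $I-\Pi_2\Pi_1\Pi_2$ is self-adjoint with spectrum in $[0,1]$. By induction, $\|d_t\|$, $\|\hat u_t-u_t\|$ and $\|\hat f_t-f_t\|$ are at most $\sum_{j\le t}(\|\varepsilon_j\|+\|\varepsilon_j'\|)\le\Delta_\mu$. The odds heads satisfy the same recursion with the order reversed and the projections exchanged.

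Next, evaluate \eqref{eq:B1} with the population odds heads $v_t,g_t$ in place of $\hat v_t,\hat g_t$. The terms containing $\hat u_t$ sum to $\ip{g_t-v_t}{\hat u_t}=0$. The terms containing $\hat f_t$ sum to $\ip{v_t+q_t-\alpha}{\hat f_t}=0$. The value therefore does not depend on the wage heads. At the population wage heads, \eqref{eq:B2} shows that it is $\ip{\alpha}{\mu-h_K}=\pi\,\OVB_K$. Subtracting this from \eqref{eq:B2} yields
\[
\E\hat S-\pi\psi-\pi\,\OVB_K=\sum_t\big\{\ip{\hat g_t-g_t}{\varepsilon_t}+\ip{\hat v_t-v_t}{\varepsilon_t'}\big\}.
\]
The Cauchy--Schwarz inequality and the first claim finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $G=\hat S-A\psi$, so that $\hat\psi-\psi=\Pn G/\Pn A$. By Lemma~\ref{lem:bias} and the first two assumptions, $\E G=o_P(n^{-1/2})$. Also $\Pn A/\pi\to1$ in probability, and $\psi$ is bounded.

For (a), $\E S_\lambda=\pi\psi_\lambda$, so $\pi(\psi_\lambda-\psi)=\E(S_\lambda-\hat S)+\E G=o_P(1)$. Hence $G-\pi\varphi_\lambda=\hat S-S_\lambda+A(\psi_\lambda-\psi)$ has second moment $o_P(1)$. Its mean is $\E G$. Chebyshev's inequality, conditional on the training data, gives $\Pn G=\pi\Pn\varphi_\lambda+o_P(n^{-1/2})$ and $\Pn\varphi_\lambda=O_P(n^{-1/2})$. This proves \eqref{eq:linear}. The normal limit follows from V3 and the central limit theorem.

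For (b), the conditional Berry--Esseen inequality gives $\sqrt n(\Pn G-\E G)/\sqrt{\Var(G)}\to\N(0,1)$. The third-moment bound gives $\Pn G^2-\E G^2=o_P(1)$ by truncation. Since $\hat\psi-\psi=o_P(1)$, we obtain $\Pn(\hat S-A\hat\psi)^2/\Var(G)\to1$ in probability. Slutsky's theorem completes the proof. \qed

We also verify the sufficient condition stated after the theorem. Let $m=\Pi_\lambda\mu$. Then $\|\Pi_km-m\|\le\|\Pi_k\mu-m\|=o_P(1)$. Thus $u_1$ and $f_1$ are within $o_P(1)$ of $m$, and by induction $u_t$ and $f_t$ are $o_P(1)$ for $t\ge2$. Likewise $v_K$ and $g_K$ approach $\Pi_\lambda\alpha$, and the other odds heads approach zero. Lemma~\ref{lem:bias} transfers these limits to the fitted heads. At these limits, \eqref{eq:score} equals $S_\lambda$. The score is Lipschitz in bounded heads, and $\|\cdot\|$ is equivalent to the $L^2(P)$ norm when $\alpha$ is bounded. Hence $\E(\hat S-S_\lambda)^2=o_P(1)$.

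\section{Proofs of Theorem~\ref{thm:bias} and Corollary~\ref{cor:noise}}

\paragraph{The main inequality.}
We apply Lemma~\ref{lem:bias} to the \emph{ideal heads}
\begin{equation}\label{eq:ideal}
\tilde u_t=\Pi_1\mu^{(t-1)},\quad \tilde f_t=\Pi_2\Pi_*\tilde u_t,\qquad
\tilde v_t=\Pi_2\alpha^{(K-t)},\quad \tilde g_t=\Pi_1\Pi_*\tilde v_t .
\end{equation}
Since $\Pi_*\tilde f_t=T_2T_1\mu^{(t-1)}$, induction gives $\Pi_*(\mu-\tilde h_t)=\mu^{(t)}$. Similarly, $\Pi_*(\alpha-\tilde q_t)=\alpha^{(K-t)}$. The errors of the ideal wage heads are therefore
\begin{equation}\label{eq:idealerr}
\varepsilon_t=-\Pi_1(\mu-\tilde h_{t-1})^\perp,\qquad \varepsilon'_t=-\Pi_2\tilde u_t^\perp .
\end{equation}
If $w=\Pi_*w$, then $w-\Pi_2\Pi_*\Pi_1w=(I-\Pi_2)w+\Pi_2\Pi_*(I-\Pi_1)w$. It follows that
\begin{equation}\label{eq:close}
\max\big\{\|\tilde u_t-\mu^{(t-1)}\|,\ \|\tilde f_t-\mu^{(t-1)}\|\big\}\le\ell(\mu^{(t-1)}).
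\end{equation}
Applying $I-\Pi_*$ and $\Pi_*$ shows that $\|\tilde u_t^\perp\|$, $\|\tilde f_t^\perp\|$ and $\|\mu^{(t)}\|$ are also at most $\ell(\mu^{(t-1)})$. In the same way, $\|\tilde v_t^\perp\|$ and $\|\tilde g_t^\perp\|$ are at most $\ell(\alpha^{(K-t)})$.

By the definition of $\rho$, $\|\Pi_1g^\perp\|\le\rho\|g^\perp\|$ for $g\in H_2\cup\{\mu\}$, and $\|\Pi_2f^\perp\|\le\rho\|f^\perp\|$ for $f\in H_1\cup\{\alpha\}$. So \eqref{eq:idealerr} gives $\|\varepsilon_t\|\le\rho a_K$ for each $t$, and $\sum_t\|\varepsilon'_t\|\le\rho a_K$. The odds heads are symmetric. The total errors of the ideal heads thus satisfy
\begin{equation}\label{eq:idealDelta}
\tilde\Delta_\mu\le(K+1)\rho a_K,\qquad \tilde\Delta_\alpha\le(K+1)\rho b_K .
\end{equation}
Let $\tilde S$ be the score at the ideal heads. Substituting \eqref{eq:idealerr} in \eqref{eq:B2},
\[
\E\tilde S-\pi\psi=\ip{\alpha}{\mu^{(K)}}+\ip{\alpha^\perp}{\mu^\perp}
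-\ip{\alpha^\perp}{\tilde h_K^\perp}-\sum_t\ip{\tilde g_t^\perp}{\mu^\perp-\tilde h_{t-1}^\perp}-\sum_t\ip{\tilde v_t^\perp}{\tilde u_t^\perp}.
\]
The second term is $\pi\,\OVB(\lambda^*)$. In absolute value, the third is at most $\rho\|\alpha^\perp\|a_K$, the fourth is at most $\rho(b_K-\|\alpha^\perp\|)a_K$, and the fifth is at most $\rho a_Kb_K$. By Lemma~\ref{lem:bias} and \eqref{eq:idealDelta}, the left side is within $(K+1)^2\rho^2a_Kb_K$ of $\pi\,\OVB_K$. This proves the inequality.

\paragraph{Growth in $K$.}
For any self-adjoint $T_1,T_2$ with spectra in $[0,1]$,
\begin{equation}\label{eq:similar}
(I-T_2T_1)^t\,T_2^{1/2}=T_2^{1/2}\big(I-T_2^{1/2}T_1T_2^{1/2}\big)^t ,
\end{equation}
and the right side has norm at most one. Since $(I-T_2T_1)^t=I-\sum_{j=0}^{t-1}(I-T_2T_1)^jT_2T_1$, we get $\|(I-T_2T_1)^t\|_{\rm op}\le t+1$. For $t\ge1$, therefore,
\[
\ell(\mu^{(t)})\le2\|\mu^{(t)}\|\le2t\|\mu^{(1)}\|\le2t\,\ell(\mu^{(0)}).
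\]
Summing gives $a_K\le\{1+K(K-1)\}a_1\le K^2a_1$. The argument for $b_K$ is the same. \qed

To obtain \eqref{eq:safe}, write $M=I-\Pi_2\Pi_1$ and $\pi\,\OVB_K=\ip{M^*\alpha}{M^{K-2}M\mu}$. We have $\|M\mu\|\le\ell(\mu)$ and $\|M^*\alpha\|\le\ell(\alpha)$, and the bound just proved gives $\|M^{K-2}\|_{\rm op}\le K-1$.

\paragraph{Proof of Corollary~\ref{cor:noise}.}
All expectations here are within group $0$. Let $\nu$ be the density of $U$, and let $\|f\|_{C^j}$ be the largest supremum norm of a derivative of $f$ of order at most $j$. Fix $k$ and write $\xi=\xi_k$. For $0\le s\le\sigma$, define
\[
w_s(z)=\frac{\nu(z-s\xi)}{\nu(z)},\qquad F_s(z)=\frac{\E[f(z-s\xi)w_s(z)]}{\E[w_s(z)]},\qquad G_s(u)=\E F_s(u+s\xi).
\]
By Bayes' rule, $\Pi_kf=F_\sigma(\lambda_k)$, and so $T_kf=G_\sigma(U)$.

We have $|\log w_s|\le L\sigma|\xi|\le|\xi|/2$, so Jensen's inequality gives $\E w_s\ge2^{-1/2}$. Derivatives of $w_s(z)$ in $(s,z)$ of total order $j\le2K$ are bounded by $C(1+|\xi|)^j\exp(|\xi|/2)$, which has bounded expectation. We may therefore differentiate under the expectations. All derivatives of $F$ and $G$ of total order at most $j$ are bounded by $C\|f\|_{C^j}$.

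At $s=0$ we have $F_0=G_0=f$ and $\partial_sF_s=-\nabla f^\top\E\xi$, so $\partial_sG_s=0$. Taylor's theorem in $s$ gives, for $j\le2K-2$,
\[
\|T_kf\|_{C^j}\le C\|f\|_{C^j},\qquad \|(I-T_k)f\|_{C^j}\le C\sigma^2\|f\|_{C^{j+2}} .
\]
The second bound then also holds for $I-T_2T_1=(I-T_2)+T_2(I-T_1)$. Applying it $K$ times gives $\|\mu^{(K)}\|\le C\sigma^{2K}$.

Finally, $\|(I-\Pi_k)\mu\|\le\|\mu(U)-\mu(U+\sigma\xi_k)\|\le C\sigma$, and likewise for $\alpha$. Thus $a_1,b_1\le C\sigma$. Since $\OVB(\lambda^*)=0$, Theorem~\ref{thm:bias} gives the result. \qed

\section{Least Squares Heads}

Least squares heads minimize the sample versions of the quadratic losses described after \eqref{eq:heads}. All of them may be fitted on the same sample.

\begin{lemma}\label{lem:ls}
Suppose $|Y|\le L$ and $\|\alpha\|\le L$. Let $F_k\subset H_k$ be subspaces of dimension at most $d$, with $\Pi_1F_2\subset F_1$ and $\Pi_2F_1\subset F_2$. Suppose $\Pi_1\mu$ is within $\zeta$ of $F_1$ and $\Pi_2\alpha$ is within $\zeta$ of $F_2$. Suppose $\|f\|_{L^4(P)}\le\kappa\|f\|$ on $F_1\cup F_2$, where $\kappa\ge1$ and $\kappa^2d=o(\sqrt m)$. Then least squares heads over $F_1,F_2$, fitted on $m$ fresh observations, satisfy
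\[
\Delta_\mu+\Delta_\alpha\le2K\zeta+O_P(K^2\kappa^2d/\sqrt m),
\]
with constants depending only on $L$.
\end{lemma}

\begin{proof}
Let $\delta$ be the largest difference between the sample and population means of $(1-A)fg$, $(1-A)Yf$ and $Af$, over $f,g\in F_1\cup F_2$ of norm one. Expand in orthonormal bases of $F_1$ and $F_2$, and bound operator norms by Frobenius norms. This gives $\E\delta^2\le C\kappa^4d^2/m$. We work on the event $\delta\le1/2$, where the sample and population norms are equivalent on each $F_k$.

Let $\hat\Pi_k$ be the sample projection onto $F_k$. Then
\[
\hat h_t=(I-\hat\Pi_2\hat\Pi_1\hat\Pi_2)\hat h_{t-1}+\hat\Pi_2\hat\Pi_1Y,
\]
so $\hat h_t$ has sample norm at most $tL$. Hence $\|\hat h_t\|$, $\|\hat u_t\|$ and $\|\hat f_t\|$ are at most $CK$.

For $f\in F_1$ of norm one, the normal equations give
\[
|\ip{\varepsilon_t}{f}|=|\ip{\hat u_t+\hat h_{t-1}-\mu}{f}|\le\delta(\|\hat u_t\|+\|\hat h_{t-1}\|+1)\le CK\delta .
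\]
The component of $\varepsilon_t$ orthogonal to $F_1$ has norm at most $\zeta$, because $\Pi_1\hat h_{t-1}\in F_1$. Similarly, $\varepsilon'_t\in F_2$ and $\|\varepsilon'_t\|\le CK\delta$. Summing over $t$ bounds $\Delta_\mu$.

For the odds heads, let $\hat\alpha\in F_2$ represent $f\mapsto m^{-1}\sum_iA_if(X_i)$ in the sample inner product. Then $\|\hat\alpha\|\le C$ and $\hat v_t=\hat\alpha-\hat\Pi_2\hat q_t$. The same argument applies, with $\hat\alpha$ in place of $\hat\Pi_1Y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Upper bound.}
For a function $f$ of $\lambda^*$, $\ip{f}{(I-T_k)f}=\|(I-\Pi_k)f\|^2\le\sigma^2\|f\|^2$. On such functions, $I-T_2T_1$ therefore has norm at most $2\sigma^2\le1/2$. It follows that
\[
\|\mu^{(t)}\|\le(2\sigma^2)^t\|\mu\|,\qquad a_K\le4\sigma\|\mu\|,
\]
and likewise for $\alpha^{(t)}$ and $b_K$. Let $\bar\rho=\max\{\rho,1/n\}$. The choice of $K$ gives $(2\sigma^2)^K\le2\sigma^2\bar\rho$ and $(K+1)^2\rho\le C$. By Theorem~\ref{thm:bias}, $|\OVB_K|\le C\bar\rho\sigma^2$.

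Lemma~\ref{lem:ls} applies with $F_k=H_k$, $\zeta=0$ and bounded $d,\kappa$. It gives $\Delta_\mu+\Delta_\alpha=O_P(n^{-1/2}\log^2n)$. By Lemma~\ref{lem:bias}, $\E\hat S-\pi\psi=O_P(r_n)$.

It remains to bound the score. By Lemma~\ref{lem:bias} and \eqref{eq:idealDelta}, each fitted head is within $\Delta_\mu+\Delta_\alpha+C(K+1)\rho$ of its ideal head \eqref{eq:ideal}. The norms of the ideal heads are bounded by geometric sequences. The norms of all the fitted heads therefore sum to at most
\[
C\{1+K(\Delta_\mu+\Delta_\alpha)+(K+1)^2\rho\}=O_P(1).
\]
On $H_1$ and $H_2$, the supremum norm is at most $\|\cdot\|/c_0$. Thus $\sup|\hat S|=O_P(1)$, and Chebyshev's inequality proves (a). All constants depend only on $c_0$.

\paragraph{Lower bound.}
Choose $\theta,\kappa>0$ with $1-\theta^2=\sigma^2/2$ and $1-\kappa^2=\rho\sigma^2/2$. Under $\gamma$, let $X=(U,B_1,B_2,Z)$ have independent coordinates. Here $U$ is a fair sign, $B_1,B_2$ are signs with mean $\theta$, and $Z$ is uniform on $[0,1]$. Set $\lambda_k=UB_k$. We compare laws of the form \eqref{eq:Pf} with
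\[
f_0=\kappa U/2\qquad\text{and}\qquad f_b=Ub(Z)/2,
\]
where $b$ is any $\pm1$-valued function with mean $\kappa$.

All these laws have $e\in[1/3,3/5]$, and each value of $\lambda_k$ has probability $1/2$ in group $0$. For $f_0$, take $\lambda^*=U$. The error correlation is zero, and each representation loses at most a fraction $1-\theta^2\le\sigma^2$ of the squared norm of a function of $\lambda^*$. For $f_b$, take $\lambda^*=Ub(Z)$. The lost fraction is at most $1-\theta^2\kappa^2\le\sigma^2$. Also $\lambda_k^\perp=\lambda^*\{b(Z)B_k-\theta\kappa\}$, so the error correlation is
\[
\frac{\theta^2(1-\kappa^2)}{1-\theta^2\kappa^2}\le\frac{1-\kappa^2}{1-\theta^2}=\rho
\]
when $\sigma>0$, and zero when $\sigma=0$. Thus all the laws belong to $\mathcal P(\sigma,\rho)$. Their gaps are $-\kappa^2/4$ and $-1/4$, which differ by $\rho\sigma^2/8$.

Now draw $b$ at random. Divide $[0,1]$ into $2n^2$ equal cells, each viewed as a circle. Independently in each cell, put $b=-1$ on a uniformly placed arc of relative length $(1-\kappa)/2$, and $b=1$ elsewhere. Values of $b$ in distinct cells are independent with mean $\kappa$. Since \eqref{eq:Pf} is affine in $f$, the mixture of the laws $P_{f_b}^n$ has the same density as $P_{f_0}^n$ whenever $Z_1,\dots,Z_n$ lie in distinct cells. That event has probability at least $3/4$, so the total variation distance is at most $1/4$. By Le Cam's testing bound, every estimator has error at least $\rho\sigma^2/16$ with probability at least $1/4$ under one of these laws.

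For the other term, alter $P_{f_0}$ so that $Y$ has conditional mean $1/(2\sqrt n)$ in group $1$. The new law stays in the class, and $\psi$ changes by $1/(2\sqrt n)$. The $n$-sample Kullback--Leibler divergence is at most $1/8$. Pinsker's inequality and the same testing bound give an error of at least $1/(4\sqrt n)$ with probability at least $1/4$. The larger of the two bounds proves (b). \qed

For the claim about concatenation, take $\rho=0$ and $f_0=U/2$. Any representation $\lambda$ has $\OVB(\lambda)=\E_\gamma\Var_\gamma(f_0\mid\lambda)$. The event $\lambda_1\ne\lambda_2$ has probability $\sigma^2/4$, and on it $U$ is a fair sign given $(\lambda_1,\lambda_2)$. Every function of the pair therefore has bias at least $\sigma^2/16$.

\section{Proof of Theorem~\ref{thm:index}}

We use three standard facts about $\gamma=\N(0,I_p)$ (Janson, 1997). Write $f_{[j]}$ for the Hermite component of $f$ of degree $j$, identified with a symmetric tensor.
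\begin{enumerate}
\item For an orthogonal projection matrix $Q$, conditional expectation given $QX$ acts on degree $j$ as $Q^{\otimes j}$. In particular, a function of $Q_1X$ and a function of $Q_2X$ have absolute correlation at most $\|Q_1Q_2\|_{\rm op}$.
\item A polynomial of degree at most $j$ satisfies $\|f\|_{L^4(\gamma)}\le3^{j/2}\|f\|_{L^2(\gamma)}$.
\item For $f$ with bounded derivatives, $\|f_{[j]}\|_{L^2(\gamma)}$ is the Frobenius norm of $\E_\gamma\nabla^jf$ divided by $\sqrt{j!}$.
\end{enumerate}
Because $\alpha\le L$, norms of functions of $X$ under $P$ and under $\gamma$ are equivalent.

\paragraph{Part (a): the error correlation.}
Let $Q_k$ project onto the column space of $(I-\Theta\Theta^\top)\Theta_k$. Given $\Theta^\top X$, the representation $\lambda_k$ is a function of $Q_kX$. Under $\gamma$, the pair $(Q_1X,Q_2X)$ is independent of $\Theta^\top X$. Applying the first fact conditionally, and then the Cauchy--Schwarz inequality, gives $\rho\le\|Q_1Q_2\|_{\rm op}$.

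The data distribution is invariant under rotations that fix the columns of $\Theta$. By equivariance, so is the law of $Q_k$. Its mean over training samples is therefore a multiple of $I-\Theta\Theta^\top$, with trace at most $D$. By independence of the runs, the mean of $\rho^2$ is at most $\operatorname{tr}(\E Q_1\,\E Q_2)\le D^2/(p-D)$. Hence $\rho=O_P(p^{-1/2})$.

\paragraph{Part (a): the bias.}
The third fact gives $\|\mu_{[j]}\|\le L(L\sqrt D)^j/\sqrt{j!}$. We have $J=o(\log n)$ and $J\log J/\log n\to\infty$. So for every fixed $R\ge1$,
\begin{equation}\label{eq:tails}
R^J=n^{o(1)},\qquad \sum_jR^j\|\mu_{[j]}\|=O(1),\qquad \sum_{j>J}R^j\|\mu_{[j]}\|=o(1/n).
\end{equation}
In particular, $K=n^{o(1)}$. These bounds, and those below for $\mu$, also hold for $\alpha$.

We work on the event $\sigma^2\le1/2$, whose probability tends to one. On degree-$j$ functions of $\lambda^*$, the operator $T_k$ acts as $(\Theta^\top\Theta_k\Theta_k^\top\Theta)^{\otimes j}$, whose spectrum lies in $[(1-\sigma^2)^j,1]$. For such a function $f$, this and \eqref{eq:similar} give
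\begin{equation}\label{eq:degree}
\ell(f)\le2\sigma\sqrt j\,\|f\|,\qquad \|(I-T_2T_1)^tf\|\le2^{j/2}(1-4^{-j})^t\|f\| .
\end{equation}
The second bound sums over $t\ge0$ to at most $8^j\|f\|$. Hence
\[
a_K\le2\sigma\sum_j\sqrt j\,8^j\|\mu_{[j]}\|\le C\sigma ,
\]
and $b_K\le C\sigma$. For $j\le J$ we have $(1-4^{-j})^K\le1/n$, so $\|\mu^{(K)}\|=O(1/n)$ by \eqref{eq:tails}. Since $\OVB(\lambda^*)=0$ and $K^2=o(\sqrt p)$, Theorem~\ref{thm:bias} gives
\[
\OVB_K=O_P\big(1/n+\sigma^2/\sqrt p\,\big)=o_P(n^{-1/2}).
\]

\paragraph{Part (a): the heads.}
Let $F_k$ be the polynomials of degree at most $J$ in $\lambda_k$. The projections preserve degree, so Lemma~\ref{lem:ls} applies with $d\le(J+1)^D$, $\kappa\le C3^{J/2}$ and $\zeta=o(1/n)$. Thus $\Delta_\mu+\Delta_\alpha=O_P(n^{-1/2+o(1)})$. All three assumptions of Theorem~\ref{thm:main} hold.

\paragraph{Part (a): the score.}
Define limiting heads by $u_1=f_1=\mu$ and $v_K=g_K=\alpha$, with all others zero. Their score is $S_{\lambda^*}$. Let $\Gamma$ be the sum, over all $4K$ heads, of the $L^4(P)$ distance between the fitted and limiting head. Each product of two heads occurs at most once in \eqref{eq:score}. H\"older's inequality therefore gives $\|\hat S-S_{\lambda^*}\|_{L^2(P)}\le C\Gamma(1+\Gamma)$. We show that $\Gamma=o_P(1)$ by passing through the ideal heads \eqref{eq:ideal}.

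Consider degree $j$. By \eqref{eq:close} and \eqref{eq:degree}, the components of $\tilde u_1$ and $\tilde f_1$ are within $2\sigma\sqrt j\|\mu_{[j]}\|$ of $\mu_{[j]}$. The norms of the components of the later ideal wage heads sum to at most
\[
2\sum_{t\ge1}\|\mu^{(t)}_{[j]}\|\le2\cdot8^j\|\mu^{(1)}_{[j]}\|\le4\sigma\sqrt j\,8^j\|\mu_{[j]}\| .
\]
Multiply by $3^{j/2}$ and sum over $j$. The odds heads are symmetric, so the total $L^4$ distance from the ideal to the limiting heads is $O(\sigma)$.

By Lemma~\ref{lem:bias} and \eqref{eq:idealDelta}, each fitted head differs from its ideal head by $O_P(n^{-c/2+o(1)})$ in $L^2$. For the part of this difference of degree at most $J$, passing to $L^4$ costs a factor $C3^{J/2}=n^{o(1)}$. The remaining part comes only from the ideal head, and has $L^4$ norm $o(1/n)$ by \eqref{eq:tails} and \eqref{eq:degree}. There are $n^{o(1)}$ heads, so $\Gamma=o_P(1)$. Theorem~\ref{thm:main}(a) now proves (a).

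\paragraph{Part (b).}
On $\mathcal S$, Gaussian integration by parts gives $\E[AX]=\frac a2\exp(-|\vartheta|^2/2)\,\vartheta$. Its norm is bounded away from zero. The sample mean of $AX$ has mean squared error $O(p/n)$, so its direction has $\sigma^2=O_P(p/n)$. The algorithm is equivariant, and $p/n=o(\sqrt{p/n})$ when $p=o(n)$.

\paragraph{Part (c).}
Suppose such a procedure exists and uses $N\le Cn$ observations. Let $\lambda,\hat\mu,\hat e$ be its output. On $\mathcal S$, we have $\pi\,\OVB(\lambda)=\|f-\Pi_\lambda f\|^2$ and $\Pi_\lambda\alpha=1+\Pi_\lambda f$. Put $\hat f_1=\hat\mu$ and $\hat f_2=\hat e/(1-\hat e)-1$, both functions of $\lambda(X)$. The Pythagorean identity, V1, V2 and strict overlap give
\[
\min_i\|\hat f_i-f\|^2\le\pi\,\OVB(\lambda)+\|\hat f_1-\Pi_\lambda f\|\,\|\hat f_2-\Pi_\lambda f\|=o_P(n^{-1/2}).
\]
This holds along every sequence in $\mathcal S$, and hence uniformly.

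Let $\delta=\eta n^{-1/4}$ for a small constant $\eta$. The ball of radius $\delta$ in $\R^{p-1}$ contains $2^{p-1}$ points $z$ at mutual distance at least $\delta/2$. Put $\vartheta_z=(\sqrt{1-|z|^2},z)$ and $f_z(x)=\frac12\sin(\vartheta_z^\top x)$. Comparing components of degree one shows that $\|f_z-f_{z'}\|\ge c'\delta$ for distinct points and an absolute $c'>0$. Choose one of $\hat f_1,\hat f_2$ by a coin flip and report the nearest $f_z$. This identifies $z$ with probability at least $1/2-o(1)$.

On the other hand, the Kullback--Leibler divergence of $P_{f_z}$ from $P_{f_0}$ is at most $2\E_\gamma(f_z-f_0)^2\le\delta^2$. Fano's inequality bounds the average probability of identifying $z$ by
\[
\frac{N\delta^2+\log2}{(p-1)\log2}.
\]
If $p\ge\sqrt n$, this is below $1/4$ for small $\eta$ and large $n$, a contradiction.

\paragraph{Part (d).}
Let the total sample size be $N\le Cn$, and now put $\delta^2=n^{-1/2}$. Draw $z$ uniformly from $\{\pm\delta/\sqrt{p-1}\}^{p-1}$. Writing $x=(x_1,x')$, define
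\[
f_0(x)=\tfrac12\sin x_1,\qquad f_z(x)=\tfrac12\exp(\delta^2/2)\sin(x_1+z^\top x').
\]
For large $n$ these laws are in $\mathcal S$. We have $\E_\gamma[f_z\mid X_1]=f_0$. With $s=z^\top z'$, a direct calculation gives
\begin{equation}\label{eq:cov}
\E_\gamma[(f_z-f_0)(f_{z'}-f_0)\mid X_1]=\tfrac18\big[\{\exp(s)-1\}-\cos(2X_1)\{\exp(-s)-1\}\big].
\end{equation}
The density $1+f_0W$ is at least $1/2$ and depends on $X$ only through $X_1$. Since $W^2=1$, it follows that $\int dP_{f_z}\,dP_{f_{z'}}/dP_{f_0}\le1+|s|$. The likelihood ratio of the mixture over $z$, relative to $P_{f_0}^N$, therefore has second moment at most
\[
\E\exp(N|s|)\le2\exp\Big\{\frac{N^2\delta^4}{2(p-1)}\Big\}=O(1),
\]
where $z,z'$ are drawn independently. Events whose probability vanishes under $P_{f_0}^N$ thus also have vanishing probability under the mixture.

Let $\psi_0,\varphi_0$ and $\psi_z,\varphi_z$ be the gaps and efficient influence functions under these laws. Suppose an estimator is efficient along every sequence in $\mathcal S$. Under the mixture, it then equals both $\psi_0+\Pn\varphi_0$ and $\psi_z+\Pn\varphi_z$, up to $o_P(n^{-1/2})$.

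Under $P_{f_z}$, however, the difference between these two expressions has mean
\[
\pi^{-1}\ip{f_z-f_0}{f_z-f_0}=\E_\gamma(f_z-f_0)^2\ge\delta^2/8=n^{-1/2}/8 .
\]
Here we used the AIPW bias formula, \eqref{eq:cov} with $z'=z$, and $\E_\gamma\cos(2X_1)>0$. The same formula \eqref{eq:cov} gives $\E_\gamma(f_z-f_0)^2=O(\delta^2)$, so the difference has standard deviation $O(\delta/\sqrt n)=o(n^{-1/2})$. This is a contradiction. \qed

\end{document}
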